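# PAC-Learning from Forster's Natural Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a linear learner be able to compute its features? Karchmer (2024) studied how to turn Nisan's communication-based natural proofs into learning algorithms, at a cost polynomial in $2^c$ and $1/\gamma$ for a protocol of cost $c$ and bias $\gamma$. We ask what follows from Forster's natural proofs, whose protocols may have *exponentially small* bias. Equivalently, we ask whether small circuits are learnable whenever they are halfspaces over some low-dimensional feature map, however hard that map is to compute.

We first show that, if one-way functions exist and the example distribution may depend arbitrarily on the target, the answer is no, even in dimension two. The same example contradicts Karchmer's main theorem as stated.

Our main result is that otherwise the answer is yes. Over every fixed example distribution, *every* concept is PAC-learnable by a circuit of size polynomial in $2^c$ and $\log(1/\gamma)$. The example distribution may also be reweighted by a polynomial factor that depends on the target. The learner uses advice, but given a sampler for the targets, any factorization of a small random submatrix can replace it. This gives uniform learners from Nisan's protocols and from any large-margin kernel, including a quantum kernel that the learner cannot evaluate. Finally, we prove that margins and discrepancy cannot give our main result, even over the uniform distribution.

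## 1 Introduction

A natural proof [RR97] against a circuit class is an efficient test that tells its truth tables from random ones. Carmosino et al. [CIKK16] turned such tests into query learning algorithms for classes containing $\mathsf{AC}^0[p]$. Karchmer [Kar24] sought algorithms that use only random examples, starting from Nisan's lower bound for $\mathsf{MAJ}\circ\mathsf{THR}$ [Nis93].

In his framework a concept class is given by an *evaluation rule* $\phi:\{0,1\}^s\times\{0,1\}^n\to\{-1,1\}$, where a key $\pi$ names the concept $f_\pi=\phi(\pi,\cdot)$. Two players, one holding $\pi$ and one holding $x$, are assumed to guess $\phi(\pi,x)$ with probability $1/2+\gamma$ after exchanging $c$ bits. The players are computationally unbounded, so the learner cannot run their protocol. Karchmer's idea is that the learner can instead sample concepts of its own and evaluate them. This gives a predictor with advantage $\mathrm{poly}(\gamma2^{-c})$.

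Forster's lower bound [For02, FKL+01] applies to the larger class $\mathsf{THR}\circ\mathsf{MAJ}$. It is also natural, since it only tests a spectral norm. It rests on private-coin protocols of logarithmic cost whose bias may be exponentially small. Paturi and Simon [PS86] showed that such protocols amount to linear representations. We say that $\phi$ has a **$(d,B)$-factorization** if there are vectors $u(\pi),v(x)\in\mathbb Z^d$, with entries of magnitude at most $2^B$, such that
$$\phi(\pi,x)\,\langle u(\pi),v(x)\rangle\ge 1\qquad\text{for all }\pi,x.$$
A private-coin protocol gives $d=2^c$ and $B=O(c+\log(1/\gamma))$. If the feature map $v$ is easy to compute, linear programming learns the class. A protocol, however, promises only that $v$ exists.

> **Question 1.** Suppose that every concept has a small circuit, and that the evaluation rule has a factorization of polynomial dimension and precision. Is the class efficiently learnable, with no assumption on the complexity of $u$ and $v$?

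### 1.1 Our Contributions

We start with a barrier. Karchmer's *distributional* PAC model (distPAC) asks that most concepts, under a target distribution $\mu$, be learned over all example distributions. This is too much to ask.

**Theorem 1.1.** *Suppose that one-way functions secure against polynomial-size circuits exist. Then some evaluation rule has polynomial-size circuits, a $(2,O(n))$-factorization, and a public-coin protocol of cost $O(\log n)$ and bias $1/6$, but is not distPAC-learnable by polynomial-size circuits for uniformly random keys.*

This rule satisfies the hypothesis of [Kar24, Theorem 1.2], so that theorem cannot hold as stated if such one-way functions exist. The averaging step in its proof gives a large set of good concepts for each example distribution separately, whereas the definition and the boosting step need one set for all of them. The attack on weak pseudorandom functions in [Kar24] needs only one example distribution and is unaffected.

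The hard distributions in Theorem 1.1 are concentrated on a tiny set chosen with knowledge of the target. We therefore refine the question.

> **Question 2.** Is strong dependence of the examples on the target the only obstacle?

We show that it is, for non-uniform learners.

- In Section 3, we prove Theorem 1.1 and quantify the cost of dependence on the target.
- In Section 4, we prove our main theorem, which turns any factorization into a learner.
- In Section 5, we give conditions under which the learner needs no advice.
- In Section 6, we show that the main theorem is beyond the reach of margin and discrepancy arguments.

#### 1.1.1 Smooth Distributional PAC-Learning

We measure dependence on the target relative to a reference distribution $\rho_0$, which is arbitrary but fixed before the target is chosen.

**Definition 1.1 (Smooth learning).** *A distribution $\rho$ is $K$-smooth if $\rho(x)\le K\rho_0(x)$ for all $x$. A learner **$(K,\epsilon,\delta)$-learns $f$ over $\rho_0$** if, for every $K$-smooth $\rho$, given examples $(x,f(x))$ with $x\sim\rho$, it outputs with probability at least $1-\delta$ a hypothesis $h$ with $\Pr_{x\sim\rho}[h(x)\ne f(x)]\le\epsilon$.*

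Suppose we require this for most $f\sim\mu$. Then $K=1$ gives the quantifier order of Nanashima's heuristic PAC model [Nan21]. Taking $K=2^n$ and uniform $\rho_0$ allows every $\rho$, as in distPAC-learning. Polynomial $K$ already allows the reweightings used by smooth boosting [Ser03], and compatibility with boosting was a main motivation for distPAC-learning.

#### 1.1.2 Learning Algorithms from Forster's Natural Proofs

**Main Theorem.** A *learner of size $T$* is a circuit with $T$ gates, inputs included. It takes labelled examples, possibly random bits, and a test point. Fixing everything but the test point gives its hypothesis.

**Theorem 1.2.** *Suppose that $\phi$ has a $(d,B)$-factorization and that every $f_\pi$ has a circuit of size $S\ge n+s$. Let $K\ge1$ and $\epsilon,\delta,\eta\in(0,1)$.*

*(a) For every target distribution $\mu$, there is a learner $A$ of size $\mathrm{poly}(S,d,B,K,\epsilon^{-1},\delta^{-1},\eta^{-1})$ such that, for every $\rho_0$,*
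$$\Pr_{\pi\sim\mu}\big[A\ (K,\epsilon,\delta)\text{-learns } f_\pi\text{ over }\rho_0\big]\ge1-\eta .$$
*It uses $O\big((d\log(2/\epsilon)+\log(1/\delta))/\epsilon\big)$ examples.*

*(b) For every $\rho_0$, there is a learner of size $\mathrm{poly}(S,d,B,K,\epsilon^{-1},\delta^{-1})$ that $(K,\epsilon,\delta)$-learns **every** $f_\pi$ over $\rho_0$.*

**Interpretation of Theorem 1.2.** For a private-coin protocol, the size is polynomial in $2^c$ and $\log(1/\gamma)$, an exponential improvement in the dependence on the bias. Neither $\mu$ nor $\rho_0$ has to be samplable. The number of examples in (a) is the usual bound for a learner that is handed the features.

Part (b) also says that a class of small circuits that is hard for non-uniform learners over even one fixed distribution has no factorization of polynomial dimension and precision. This includes factorizations that would take exponential time to compute.

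**Removing the advice.** The learner hardwires a few concepts and their weight vectors. In two situations, suitable advice can be found efficiently. Say that $\phi$ has *margin* $\kappa$ if $\phi(\pi,x)\langle U(\pi),V(x)\rangle\ge\kappa$ for all $\pi,x$, for some vectors in the unit ball of a Hilbert space.

**Theorem 1.3.** *Given size-$S$ circuits for concepts sampled from $\mu$, and unlabelled samples from $\rho_0$, a uniform algorithm achieves the displayed guarantee of Theorem 1.2(a) in either of the following cases.*

*(a) The rule has a $(d,B)$-factorization, and before seeing any labelled example the algorithm may request $v$ on its unlabelled samples, or $u$ on its sampled concepts. The running time is $\mathrm{poly}(S,d,B,K,\epsilon^{-1},\delta^{-1},\eta^{-1})$.*

*(b) The rule has margin $\kappa$, and the algorithm is told only $\kappa$. The running time is $\mathrm{poly}(S,\kappa^{-1},K,\epsilon^{-1},\delta^{-1},\eta^{-1})$.*

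A public-coin protocol gives margin $2\gamma2^{-c}$, so (b) supplies strong learners from Nisan's protocols. It also applies to quantum kernels. In this setting, a quantum kernel with inverse-polynomial margin gives no superpolynomial advantage unless the concepts are hard to evaluate classically, as they are in [LAT21].

#### 1.1.3 Impossibility of a Proof by Margins

Matrices of low dimension have large discrepancy under every product distribution [She08], so Karchmer's predictor has some advantage on them. One might hope to boost this advantage, or to approximate the matrix by one with large margin. Our last theorem rules out a fixed polynomial bound along either route.

**Theorem 1.4.** *Let $t\ge1$ be an integer, $k=6t^2$ and $\epsilon_t=(4k)^{-k}/16$. For every prime $q\ge4^k$ there is an efficiently computable rule $\phi$ with a $(d,O(\log^3 d))$-factorization, where $d=kq^4$, such that the following hold for uniformly random $(\pi,x)$.*

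*(a) If $\|U(\pi)\|\le\Gamma$ and $\|V(x)\|\le1$ everywhere, and the hinge loss $\mathbb E\,(1-\phi\langle U,V\rangle)_+$ is at most $\epsilon_t$, then $\Gamma>d^{t/5}/16$.*

*(b) There is a distribution on pairs $(\pi,x)$, with density at most $1/\epsilon_t$ relative to uniform, under which every protocol of cost $c$ has bias at most $2^{c+3}d^{-t/5}$.*

Thus reweighting the uniform distribution by a *constant* factor can push the discrepancy below any fixed inverse polynomial. For hinge loss $1/\mathrm{poly}(d)$, every kernel needs norm $d^{\Omega(\sqrt{\log d/\log\log d})}$.

### 1.2 Proof Overview of Theorem 1.2

A factorization can be read in two directions. A concept is a halfspace that classifies inputs, and an input $x$ is a halfspace that classifies concepts. For the second halfspace, labelled examples are free: take a concept whose vector is known and evaluate it on $x$.

We hardwire $m$ concepts drawn from $\mu$, called *anchors*, with their vectors. On input $x$, we solve a linear program for a vector $\psi(x)$ that classifies the anchors as $v(x)$ does. This vector may be far from $v(x)$. Even so, the two agree on all but a $\tilde O(d/m)$ fraction of the concepts. So a typical target is close to a halfspace over the computable map $\psi$.

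The remaining error is adversarial noise, which would normally defeat a halfspace learner. Here, however, *increasing $m$ lowers the noise without raising the dimension*. We can therefore make the noise so rare that a training set of size $\tilde O(d/\epsilon)$ never meets it. A second linear program finishes the job.

### 1.3 Discussion

#### 1.3.1 Related Work

The closest work is [Kar24], from which we take the framework and the idea of evaluating sampled concepts. Karchmer and Malach [KM25] pursue that idea to study random features. Our proofs use no theorem from either paper. Kamath, Montasser and Srebro [KMS20] study approximate dimension and margin complexity without regard to the cost of computing features. Patel [Pat26] and Barzilai [Bar26] show that learnability by statistical queries or gradient methods does not imply low dimension. We study whether low dimension implies efficient learnability.

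Srebro, Alon and Jaakkola [SAJ04] prove generalization bounds for predicting signs from low-rank matrices, and the semidefinite program in Section 5 is that of [SRJ04]. Balcan, Blum and Vempala [BBV06] build explicit features from a kernel and unlabelled data, but evaluate the kernel on every new input. Our notion of smoothness is the one used in [HRS20].

Small dimension is known to be compatible with exponentially small discrepancy when the distribution is unrestricted [BVW07, She08]. What is new in Theorem 1.4 is that the distribution has bounded density relative to a product distribution. Its proof adapts Beigel's argument for ODD-MAX-BIT [Bei94].

#### 1.3.2 Additional Remarks and Future Work

As in [Kar24], our hypothesis concerns the evaluation rule. We do not learn arbitrary $\mathsf{THR}\circ\mathsf{MAJ}$ circuits.

We leave two questions open. The first is whether a sampler alone can replace the advice when the bias is exponentially small. By Lemma 5.1, it would suffice to factor an explicit $N\times N$ matrix that has a $(d,B)$-factorization, using dimension and precision $\mathrm{poly}(d,B)\,N^{o(1)}$. The second is whether the dependence on $B$ can be removed.

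## 2 Preliminaries and Definitions

Logarithms are to base 2.

### 2.1 Protocols and Factorizations

A randomized protocol has cost $c$ and bias $\gamma$ if, on every input, it sends at most $c$ bits and is correct with probability at least $1/2+\gamma$. The transcript determines the output.

**Lemma 2.1** ([PS86, LS09]). *A private-coin protocol of cost $c$ and bias $\gamma$ gives a $(2^c,B)$-factorization with $B=c+1+\lceil\log(1/\gamma)\rceil$. A public-coin protocol gives margin $2\gamma2^{-c}$.*

*Proof.* With private coins, transcript $\tau$ has probability $a_\tau(\pi)b_\tau(x)$, with both factors in $[0,1]$. If its output is $o_\tau$, then $\phi\sum_\tau o_\tau a_\tau b_\tau\ge2\gamma$. Rounding the factors down to multiples of $2^{-B}$ changes the sum by at most $2^{c+1-B}\le\gamma$. Now scale both vectors by $2^B$.

With public coins, each outcome of the coins gives vectors $(o_\tau a_\tau)_\tau$ and $(b_\tau)_\tau$ of norm at most $2^{c/2}$. Take their direct sums, weighted by the square roots of the probabilities of the outcomes, and divide by $2^{c/2}$. ∎

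### 2.2 Halfspaces

Given $z_i\in\mathbb Z^d$ with entries of magnitude at most $2^B$ and labels $y_i\in\{-1,1\}$, the procedure $\mathsf{Fit}((z_i,y_i)_i)$ returns an integer vector $w$ with $y_i\langle w,z_i\rangle\ge1$ for all $i$. It returns $0$ if there is none. By linear programming and Cramer's rule, it runs in polynomial time and its output has entries of magnitude at most $2^{d(B+\log d)}$ [Sch86].

Call $z_1,\dots,z_m$ an *$\alpha$-net* for a distribution $\mathcal D$ on $\mathbb R^d$ if, for all $w,w'\in\mathbb R^d$,
$$\langle w,z_i\rangle\langle w',z_i\rangle>0\ \text{ for all } i\quad\Longrightarrow\quad\Pr_{z\sim\mathcal D}\big[\langle w,z\rangle\langle w',z\rangle\le0\big]\le\alpha .$$
The events on the right form a family of VC dimension $O(d)$, so the $\epsilon$-net theorem applies.

**Theorem 2.2** ([HW87, BEHW89]). *There is an absolute constant $C\ge1$ such that*
$$m(d,\alpha,\delta):=\Big\lceil \tfrac C\alpha\big(d\log\tfrac2\alpha+\log\tfrac1\delta\big)\Big\rceil$$
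*independent samples from $\mathcal D$ form an $\alpha$-net with probability at least $1-\delta$.*

### 2.3 Polynomials

We use two facts, both stated in [NS94].

- **Symmetrization** (Minsky–Papert). The average of a degree-$t$ polynomial over the points of $\{0,1\}^k$ of weight $r$ is a polynomial of degree at most $t$ in $r$.
- **Degree bound** (Ehlich–Zeller, Rivlin–Cheney). If $b_1\le Q(r)\le b_2$ for $r=0,\dots,k$, and $|Q'|\ge a>0$ somewhere in $[0,k]$, then $\deg Q\ge\sqrt{ak/(a+b_2-b_1)}$.

## 3 No General Implication from Protocols to DistPAC-Learning

We prove Theorem 1.1, and show in addition that the dependence on $K$ in Theorem 1.2 cannot be improved to $K^{o(1)}$. As in Kearns and Valiant [KV94], the hard examples carry public information about a secret key.

**Theorem 3.1** (Theorem 1.1, strengthened). *Under the assumption of Theorem 1.1, there is a rule with the circuits, factorization and protocol stated there, such that the following hold for every integer $a\ge1$ and all large $n$ in the family.*

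*(a) No learner of size $n^a$ succeeds with $\epsilon=\delta=1/4$ over all example distributions for more than a quarter of the keys.*

*(b) For $K=n^{2a}$, there are $\mu$ and $\rho_0$ such that no learner of size $\sqrt K$ can $(K,\frac14,\frac14)$-learn half of $\mu$ over $\rho_0$.*

*Proof.* **The rule.** By [HILL99, GGM86], there are a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ and a pseudorandom function $F_\sigma:\{0,1\}^\lambda\to\{-1,1\}$ with $\sigma\in\{0,1\}^\lambda$. We use Naor's commitment [Nao91]. By counting, we can fix $R\in\{0,1\}^{3\lambda}$ that is not of the form $G(e)\oplus G(e')$. A key is $\pi=(\sigma,e_1,\dots,e_\lambda)$, and its *tag* is
$$T(\pi)=\big(G(e_i)\oplus\sigma_iR\big)_{i\le\lambda},$$
read as an integer. By the choice of $R$, the tag determines $\sigma$. An input is a pair $(\tau,y)$ of total length $n=3\lambda^2+\lambda$, and
$$\phi(\pi,(\tau,y))=\begin{cases}+1&\text{if }\tau>T(\pi),\\ F_\sigma(y)&\text{if }\tau=T(\pi),\\ -1&\text{if }\tau<T(\pi).\end{cases}$$
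This rule has polynomial-size circuits.

Put $F^*(\tau,y)=F_\sigma(y)$ if $\tau$ is the tag of a key beginning with $\sigma$, and $F^*(\tau,y)=1$ if $\tau$ is not a tag. Then
$$u(\pi)=(1,\,-2T(\pi)),\qquad v(\tau,y)=(2\tau+F^*(\tau,y),\,1)$$
is a $(2,O(n))$-factorization. In particular, the players only have to compare two $O(n)$-bit integers. With public coins this takes $O(\log n)$ bits at error $1/3$ [Nis93].

**Part (a).** Let $\rho_\pi$ be the distribution of $(T(\pi),y)$ for uniform $y$. Suppose that, for infinitely many $n$, a learner of size $n^a$ succeeds on $(f_\pi,\rho_\pi)$ for more than a quarter of the keys. Consider the test that runs the learner, checks its hypothesis on $\lambda$ fresh examples, and accepts if at most a third are misclassified. For a random key, the test accepts with probability at least $3/16-o(1)$.

Replace the tag by a uniform string, and then replace $F_\sigma$ by a random function. By the security of $G$ and then of $F$, each step changes the acceptance probability negligibly. Now, except with negligible probability, the test points are distinct and outside the training set. Their labels are then independent fair bits, so the test accepts with negligible probability. This is a contradiction.

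**Part (b).** Draw $K$ independent uniform keys $\pi_1,\dots,\pi_K$. By the argument for (a) and Hoeffding's inequality, a fixed learner of size $\sqrt K$ succeeds on at least half of the pairs $(f_{\pi_i},\rho_{\pi_i})$ with probability at most $e^{-K/8}$. There are only $2^{O(\sqrt K\log K)}$ such learners, so some list of keys defeats them all. Let $\mu$ be uniform on this list and let $\rho_0=\frac1K\sum_i\rho_{\pi_i}$. Each $\rho_{\pi_i}$ is $K$-smooth, which proves the claim. ∎

## 4 Main Theorem

We first construct computable features, and then learn from them. For a map $\psi:\{0,1\}^n\to\mathbb Z^D$, define
$$\mathrm{err}(\pi,\psi)=\min_{w\in\mathbb Z^D}\ \Pr_{x\sim\rho_0}\big[\phi(\pi,x)\langle w,\psi(x)\rangle\le0\big].$$

### 4.1 Computable Features

> **Algorithm 1** (feature map $\psi$).
> **Hardwired:** anchors $(f_{\pi_1},u_1),\dots,(f_{\pi_m},u_m)$. **Input:** $x$.
> 1. Compute $y_i=f_{\pi_i}(x)$ for $i=1,\dots,m$.
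> 2. Output $\mathsf{Fit}((u_i,y_i)_{i\le m})$.

**Lemma 4.1.** *Under the hypotheses of Theorem 1.2, for every $\mu$ and $\alpha\in(0,1)$ there is a circuit $\psi:\{0,1\}^n\to\mathbb Z^d$ of size $\mathrm{poly}(S,d,B,1/\alpha)$ such that, for every $x$,*
$$\Pr_{\pi\sim\mu}\big[\phi(\pi,x)\langle u(\pi),\psi(x)\rangle\le0\big]\le\alpha .$$
*In particular, $\mathbb E_{\pi\sim\mu}\,\mathrm{err}(\pi,\psi)\le\alpha$ for every $\rho_0$.*

*Proof.* By Theorem 2.2, there are $m=m(d,\alpha,1/2)$ keys whose vectors $u_i=u(\pi_i)$ form an $\alpha$-net for the distribution of $u(\pi)$. Use them as anchors in Algorithm 1. The circuit consists of $m$ concept circuits and one call to $\mathsf{Fit}$, so it has the stated size.

Fix $x$. The vector $v(x)$ is feasible in step 2, so $\psi(x)$ is feasible too. Hence $\langle u_i,v(x)\rangle\langle u_i,\psi(x)\rangle>0$ for every $i$. The net property gives
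$$\Pr_{\pi\sim\mu}\big[\langle u(\pi),v(x)\rangle\langle u(\pi),\psi(x)\rangle\le0\big]\le\alpha .$$
The first factor is nonzero and has sign $\phi(\pi,x)$, which proves the first claim. Averaging over $x\sim\rho_0$ proves the second. ∎

### 4.2 Learning from Approximate Features

For a dimension $D$, put
$$\ell=m(D,\epsilon/2,\delta/4),\qquad\theta(D)=\frac{\delta^2}{8K\ell}.$$
Neither quantity depends on the size of the circuit for $\psi$.

> **Algorithm 2** (learner).
> 1. Draw labelled examples $(x_1,y_1),\dots,(x_\ell,y_\ell)$.
> 2. Compute $w'=\mathsf{Fit}((\psi(x_j),y_j)_{j\le\ell})$.
> 3. Output $h(x)=\mathrm{sign}\langle w',\psi(x)\rangle$, breaking ties arbitrarily.

**Lemma 4.2.** *Let $\psi$ be a possibly random map into $\mathbb Z^D$, independent of the examples. If $\mathbb E_\psi\,\mathrm{err}(\pi,\psi)\le\theta(D)$, then Algorithm 2 $(K,\epsilon,\delta)$-learns $f_\pi$ over $\rho_0$.*

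*Proof.* By Markov's inequality, $\mathrm{err}(\pi,\psi)\le\delta/(4K\ell)$ except with probability $\delta/2$. Fix such a $\psi$ and a minimizing vector $w$. Let $E=\{x:\phi(\pi,x)\langle w,\psi(x)\rangle\le0\}$. For every $K$-smooth $\rho$,
$$\rho(E)\le\frac{\delta}{4\ell}\le\frac\epsilon2 .$$
Except with probability $\delta/4$, no example falls in $E$. Except with probability $\delta/4$, the vectors $\psi(x_j)$ form an $(\epsilon/2)$-net for the distribution of $\psi(x)$ under $\rho$.

Suppose both events hold. Since the inner products are integers, $w$ is feasible in step 2. Thus $\langle w,\psi(x_j)\rangle\langle w',\psi(x_j)\rangle>0$ for all $j$. By the net property, this product is positive outside a set of $\rho$-measure $\epsilon/2$. Outside that set and $E$, the hypothesis equals $f_\pi$. ∎

### 4.3 Proof of Theorem 1.2

**Part (a).** Take $\psi$ from Lemma 4.1 with $\alpha=\eta\,\theta(d)$. For every $\rho_0$, Markov's inequality gives $\mathrm{err}(\pi,\psi)\le\theta(d)$ with probability at least $1-\eta$ over $\pi\sim\mu$. Apply Lemma 4.2. The learner uses $\ell$ examples, $\ell+1$ copies of $\psi$ and one more call to $\mathsf{Fit}$, so its size is as stated.

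**Part (b).** Let $D=(s+1)d$. Begin with all $2^s$ keys and repeat the following step while any remain. Apply Lemma 4.1 to the uniform distribution on the remaining keys, with $\alpha=\theta(D)/2$. Then remove every key whose error under the resulting map is at most $\theta(D)$.

By Markov's inequality, each step removes at least half of the remaining keys, so there are at most $s+1$ steps. Let $\psi$ be the concatenation of the maps obtained, padded to dimension $D$. Each key can use the block for the step at which it was removed, with zero weights elsewhere. Hence $\mathrm{err}(\pi,\psi)\le\theta(D)$ for every $\pi$, and Lemma 4.2 applies. ∎

## 5 Learning Without Advice

### 5.1 Extending a Factorization of a Sample

The anchor vectors need not come from a factorization of the whole rule. Any factorization of a large enough sample will do. The argument is in the spirit of [GGR98], where a small sample induces a solution on the entire input.

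**Lemma 5.1.** *Let $\phi$ be any rule, let $0<\alpha\le1/2$ and $m=m(D,\alpha,\alpha)$, and put $L=\log N+D(B+2)$. Suppose that*
$$N\alpha^2\ge(m+1)L+\log(2/\alpha).\tag{1}$$
*Draw $\pi_1,\dots,\pi_N\sim\mu$ and $x_1,\dots,x_N\sim\rho_0$ independently. Let any procedure try to find a $(D,B)$-factorization $(u_i),(v_j)$ of the matrix $\phi(\pi_i,x_j)$. If it succeeds, define $\psi$ by Algorithm 1, with $m$ anchors drawn uniformly and independently from the pairs $(f_{\pi_i},u_i)$.*

*The probability that the procedure succeeds and $\mathbb E_{\pi\sim\mu}\,\mathrm{err}(\pi,\psi)>4\alpha$ is at most $2\alpha$.*

*Proof.* Call an integer vector *admissible* if it has $D$ entries of magnitude at most $2^B$. A *candidate* is a list of $m$ row indices with an admissible vector for each. There are at most $2^{mL}$ candidates. Each defines a map $\psi$ that depends only on its vectors and on the keys in its rows. We show that two estimates hold for all candidates at once.

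*Columns.* Condition on the keys. For each candidate $\psi$, row $i$ and admissible $w$, Hoeffding's inequality gives
$$\mathrm{err}(\pi_i,\psi)\le\frac1N\,\big|\{j:\phi(\pi_i,x_j)\langle w,\psi(x_j)\rangle\le0\}\big|+\alpha,\tag{2}$$
except with probability $e^{-2N\alpha^2}$.

*Rows.* Fix a candidate and condition on the keys in its rows. By (1), $m/N\le\alpha^2$, so at least $N/2$ rows remain,, and their keys are independent samples from $\mu$. Except with probability $e^{-N\alpha^2}$, their average error is at least $\mathbb E_\pi\,\mathrm{err}(\pi,\psi)-\alpha$. Including the other rows lowers the average by at most $m/N\le\alpha$. Hence
$$\mathbb E_\pi\,\mathrm{err}(\pi,\psi)\le\frac1N\sum_i\mathrm{err}(\pi_i,\psi)+2\alpha.\tag{3}$$

By a union bound and (1), all instances of (2) and (3) hold except with probability $2\cdot2^{(m+1)L}e^{-N\alpha^2}\le\alpha$.

Now fix the factorization. Except with probability $\alpha$, the anchor vectors form an $\alpha$-net for the uniform distribution on $u_1,\dots,u_N$. For each $j$, the vector $v_j$ is feasible in the program that defines $\psi(x_j)$. As in Lemma 4.1, it follows that $\phi(\pi_i,x_j)\langle u_i,\psi(x_j)\rangle\le0$ for at most $\alpha N$ rows $i$.

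Apply (2) with $w=u_i$ and average over $i$. The average error of the sampled rows is at most $2\alpha$, so (3) gives $4\alpha$. ∎

**Remark.** Condition (1) does not involve $n$ or $s$. So if random submatrices of size $\mathrm{poly}(D,B,1/\alpha)$ usually have $(D,B)$-factorizations, the whole matrix is $4\alpha$-close to one of sign-rank at most $D$, however large it is.

### 5.2 Proof of Theorem 1.3

The algorithm fills in the $N\times N$ sample matrix by evaluating its sampled circuits. It then factors this matrix as follows.

**Case (a).** Given the vectors $v(x_j)$, it obtains each $u_i$ by calling $\mathsf{Fit}$ on row $i$. Given the vectors $u(\pi_i)$, it does the same for each column. The result has dimension $D=d$ and precision $O(d(B+\log d))$.

**Case (b).** The existence of vectors in the unit ball with margin $\kappa$ is a semidefinite feasibility condition on their Gram matrix. The ellipsoid method finds vectors with margin $\kappa/2$ in polynomial time.

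Next, project randomly to dimension $D=O(\kappa^{-2}\log N)$. Except with probability $1/N$, all norms stay below 2 and all inner products change by at most $\kappa/4$ [AV06]. Rounding the coordinates to multiples of $1/\lceil40\sqrt D/\kappa\rceil$ changes each inner product by less than $\kappa/4$. Scaling gives a $(D,O(\log(D/\kappa)))$-factorization.

**Both cases.** Put $\alpha=\eta\,\theta(D)/7$. Both $1/\alpha$ and the right side of (1) are polynomial in $\log N$ and the parameters of the theorem, so a polynomial $N$ satisfies (1). Build $\psi$ as in Lemma 5.1, taking $\psi=0$ if the factorization step fails. Since $1/N\le\alpha$,
$$\mathbb E_\psi\,\mathbb E_\pi\,\mathrm{err}(\pi,\psi)\le4\alpha+2\alpha+1/N\le\eta\,\theta(D).$$
By Markov's inequality, $\mathbb E_\psi\,\mathrm{err}(\pi,\psi)\le\theta(D)$ with probability at least $1-\eta$ over $\pi$. Lemma 4.2 completes the proof. ∎

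## 6 Impossibility of a Proof by Margins

In this section we prove Theorem 1.4.

### 6.1 The Evaluation Rule

A key is $(a_j,b_j)_{j\le k}\in(\mathbb F_q^4\times\mathbb F_q)^k$, and an input is $(x_j)_{j\le k}\in(\mathbb F_q^4)^k$, both written in binary. Let $z_j=\langle a_j,x_j\rangle+b_j$, represented in $\{1,\dots,q\}$. For uniform $(\pi,x)$, the $z_j$ are independent and uniform. Define
$$\mathrm{lev}(z)=\lfloor k\log(q/z)\rfloor,\qquad\phi(\pi,x)=(-1)^{\max_j\mathrm{lev}(z_j)} .$$

Then $\phi$ is the sign of $\sum_j(-k)^{\mathrm{lev}(z_j)}$, because one term at the top level outweighs $k-1$ terms at lower levels. This sum is linear in the indicators of the values of $x_1,\dots,x_k$. So $\phi$ has a factorization of dimension $d=kq^4\le q^5$ and precision $\lceil k\log k\log q\rceil=O(\log^3d)$.

Let $J=\lfloor(k/2)\log q\rfloor$. For $0\le i\le J$, we have $q2^{-i/k}\ge\sqrt q\ge4k$. Also, $1-2^{-1/k}\ge1/(2k)$. The number of values $z$ at level $i$ is therefore at least
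$$q2^{-i/k}(1-2^{-1/k})-1\ \ge\ q2^{-i/k}/(4k).$$
For $y\in\{0,\dots,J\}^k$, write $|y|=\max_jy_j$, and let $C_y$ be the event that $\mathrm{lev}(z_j)=y_j$ for all $j$. Then
$$\Pr[C_y]\ge2^{-|y|}(4k)^{-k}.\tag{4}$$

### 6.2 Proof of Theorem 1.4

**Part (a).** Put $\Gamma_0=q^t/16\ge d^{t/5}/16$. Suppose, for a contradiction, that $A=\langle U,V\rangle$ has hinge loss at most $\epsilon_t$, with $\|U\|\le\Gamma_0$ and $\|V\|\le1$.

**Claim 6.1.** *There is a function $P$ on $\{0,\dots,J\}^k$, a sum of functions of at most $t$ coordinates each, such that*
$$|P(y)|\le3\Gamma_0\qquad\text{and}\qquad(-1)^{|y|}P(y)\ge\frac{15}{16}-\frac{2^{|y|}}{16}\quad\text{for all }y.$$

*Proof.* Let $\omega=e^{2\pi\mathrm i/q}$. The Fourier coefficient of $\bar A(z)=\mathbb E[A\mid z]$ at $\xi\in\mathbb F_q^k$ is $\mathbb E[A\,\omega^{-\xi\cdot z}]$. As a kernel in $(\pi,x)$, the function $\omega^{-\xi\cdot z}$ is a tensor product of $k$ kernels. A factor with $\xi_j=0$ has operator norm 1 between the $L^2$ spaces of the uniform distributions. A factor with $\xi_j\ne0$ has operator norm $q^{-2}$, because orthogonality of characters gives, for every $g$ on $\mathbb F_q^4$,
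$$\mathbb E_{a,b}\Big|\mathbb E_x\,\omega^{-\xi_j(\langle a,x\rangle+b)}g(x)\Big|^2=q^{-4}\,\mathbb E|g|^2 .$$
Apply this bound to each coordinate of $U$ and $V$, and use Cauchy–Schwarz. If $\xi$ has $i$ nonzero entries, its Fourier coefficient has magnitude at most $\Gamma_0q^{-2i}$.

Let $A_t$ be the part of the Fourier expansion with $i\le t$. It is real, and pointwise
$$|A_t|\le\Gamma_0(1+1/q)^k\le3\Gamma_0,\qquad|\bar A-A_t|\le\Gamma_0\sum_{i>t}\binom ki q^{-i}\le\Gamma_02^kq^{-t-1}\le\frac1{16}.$$

Define $P(y)=\mathbb E[A_t\mid C_y]$. The $z_j$ remain independent given $C_y$, so $P$ is a sum of functions of at most $t$ coordinates. On $C_y$ we have $\phi=(-1)^{|y|}$. Hence, by (4),
$$1-(-1)^{|y|}\,\mathbb E[A\mid C_y]\le\frac{\epsilon_t}{\Pr[C_y]}\le\frac{2^{|y|}}{16}.$$
Replacing $A$ by $A_t$ costs at most $1/16$. ∎

**Claim 6.2.** *For each $0\le i\le J$, there is $y$ with $|y|=i$ and $(-1)^iP(y)\ge2^{i-1}$.*

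*Proof.* For $i=0$, Claim 6.1 gives $P(0)\ge7/8$. Suppose that $y$ works for some $i<J$, and put $M=(-1)^iP(y)\ge2^{i-1}$.

Let $Q(r)$ be the average of $(-1)^iP(y')$ over the vectors $y'$ obtained from $y$ by raising exactly $r$ coordinates to $i+1$. As a function of the indicator vector of the raised coordinates, $P(y')$ has degree at most $t$. By symmetrization, $\deg Q\le t$.

We have $Q(0)=M$. For $r\ge1$, every $y'$ has $|y'|=i+1$, so Claim 6.1 gives $Q(r)\le2^{i+1}/16\le M/4$. In particular, $|Q'|\ge3M/4$ somewhere in $[0,1]$.

If $Q(r)\ge-2M$ for all $r=1,\dots,k$, the degree bound of Section 2.3 gives $\deg Q\ge\sqrt{k/5}>t$, which is impossible. Hence $Q(r)<-2M$ for some $r\ge1$, and some $y'$ has $(-1)^{i+1}P(y')>2M\ge2^i$. ∎

Taking $i=J$ in Claim 6.2 gives
$$3\Gamma_0\ge2^{J-1}\ge q^{k/2}/4\ge q^t/4=4\Gamma_0,$$
a contradiction. This proves (a).

**Part (b).** Let $\mathcal K$ be the convex hull of the functions $\pm\Gamma_0\mathbf 1_R$, where $R$ ranges over rectangles of pairs $(\pi,x)$. Each $A\in\mathcal K$ can be written as $\langle U,V\rangle$ with $\|U\|\le\Gamma_0$ and $\|V\|\le1$. To see this, use one coordinate for each term of the convex combination, and put the square root of its weight on each side. By the proof of (a),
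$$\max_{0\le W\le1}\mathbb E[W(1-\phi A)]=\mathbb E\,(1-\phi A)_+>\epsilon_t\qquad\text{for every }A\in\mathcal K.$$
The minimax theorem gives a single function $W$, with values in $[0,1]$, such that $\mathbb E[W(1-\phi A)]\ge\epsilon_t$ for all $A\in\mathcal K$.

Taking $A=0$ shows that $\mathbb E\,W\ge\epsilon_t$. So the distribution $\nu$ with density $W/\mathbb E\,W$ has density at most $1/\epsilon_t$. Taking $A=\pm\Gamma_0\mathbf 1_R$ shows that $|\mathbb E_\nu[\phi\,\mathbf 1_R]|\le1/\Gamma_0$ for every rectangle $R$.

A deterministic protocol of cost $c$ partitions the pairs into at most $2^c$ rectangles. Its bias under $\nu$ is therefore at most $2^c/(2\Gamma_0)\le2^{c+3}d^{-t/5}$. Averaging over the coins gives the same bound for randomized protocols. ∎
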